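# Sharp Bounds on the Cross Terms of Strict Quadratic Lyapunov Functions for Negative Imaginary Feedback Interconnections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The negative imaginary (NI) stability theorem for a loop with $m$ channels can be proved with a Lyapunov function that has only $m$ cross terms between the plant and controller states. In general, its derivative is only semidefinite. This paper determines how far that construction can be improved. Consider an internally stable loop with zero instantaneous loop gain, formed by an NI plant without poles at the origin and a stable NI controller. We show that it has a strict quadratic Lyapunov function with at most $m+\nu$ cross terms. Here $\nu$ counts the nonzero frequencies, and the input directions, at which the controller fails to be strictly NI. The bound is attained whenever $\nu$ is a multiple of $2m$. For decay rates, no bound independent of the order exists. We give single-channel loops, with an undamped plant and a strictly NI controller both of order $n$, in which fewer than $n-1$ cross terms certify only an arbitrarily small fraction of the true rate. This last result also covers nonquadratic Lyapunov functions with convex sublevel sets.

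## 1. Introduction

Flexible structures with colocated force actuators and position sensors are often damped by positive position feedback (Fanson and Caughey, 1990). The theory of negative imaginary (NI) systems explains the robustness of such designs (Lanzon and Petersen, 2008; Xiong et al., 2010). Let $G(s)$ be an $m\times m$ NI plant and $H(s)$ a strictly negative imaginary (SNI) controller, with $G(\infty)H(\infty)=0$ and $H(\infty)\ge0$. Their positive feedback interconnection is internally stable if and only if

$$\lambda_{\max}(G(0)H(0))<1. \tag{1}$$

Ghallab et al. (2016) repaired the sufficiency proof for plants with poles on the imaginary axis. For strictly proper systems, their Lyapunov function is

$$V_0(x_1,x_2)=x_1^TP_1x_1+x_2^TP_2x_2-2y_1^Ty_2, \tag{2}$$

whose matrix also appears in Lanzon and Petersen (2008). However large the two systems are, their states meet in (2) through only $m$ products. For an undamped plant, though, $\dot V_0$ is only semidefinite, and it gives no decay rate.

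Later work has mainly widened the hypotheses. Lanzon and Chen (2017) removed the conditions at infinity. Khong et al. (2022) and Repasova and van Waarde (2026) placed NI stability within general dissipativity theorems. The latter note that their theorem does not directly give asymptotic stability here, because the SNI property is not equivalent to a strict dissipation inequality.

Lyapunov functions with no cross terms have also been studied, from diagonal stability (Barker et al., 1978) to the link with neutral supply rates (Jokić and Nakić, 2019). General methods for making a Lyapunov function strict (Malisoff and Mazenc, 2009) do not control the number of cross terms. We know of no earlier sharp bound on this number.

In this paper, we prove three results.

1. Under the hypotheses of Ghallab et al. (2016), the function (2) can be made strict while keeping at most $m$ cross terms. If the controller is only stable and NI, and the loop is internally stable, then $m+\nu$ terms suffice. The number $\nu$ measures the loss of strictness (Theorem 1).
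2. For quadratic functions, the bound $m+\nu$ is attained whenever $2m$ divides $\nu$. When $m=1$, this covers every finite value of $\nu$ (Theorem 2).
3. Consider an undamped single-channel plant of order $n$ with integer natural frequencies, under tuned positive position feedback with small damping $\varepsilon$. The loop decays at a rate of order $\varepsilon$. A Lyapunov function with a convex sublevel set and at most $n-2$ cross terms certifies only a rate $O(\varepsilon^2)$ (Theorem 3).

## 2. Preliminaries

This section fixes the definitions and gives three lemmas. All transfer functions are real, rational and proper. For a square transfer function matrix $H$, write

$$\Delta_H(\omega)=j\big(H(j\omega)-H(j\omega)^*\big).$$

**Definition 1** (Xiong et al., 2010). $H(s)$ is *NI* if:

1. it has no pole at the origin or in $\operatorname{Re}s>0$;
2. $\Delta_H(\omega)\ge0$ for each $\omega>0$ such that $j\omega$ is not a pole;
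3. each pole $j\omega_0$ with $\omega_0>0$ is simple, and $\lim_{s\to j\omega_0}(s-j\omega_0)jH(s)$ is Hermitian and positive semidefinite.

It is *stable* if all its poles lie in $\operatorname{Re}s<0$. It is *SNI* if it is stable and $\Delta_H(\omega)>0$ for all $\omega>0$.

**Definition 2.** For a stable NI system $H$, let

$$\nu(H)=\sum_{\omega\in\mathbb R\setminus\{0\}}\dim\ker\Delta_H(\omega).$$

Since $\Delta_H(-\omega)=-\overline{\Delta_H(\omega)}$, this number is even or infinite. It is zero exactly when $H$ is SNI.

Let $(A_1,B_1,C_1,D_1)$ and $(A_2,B_2,C_2,D_2)$ be minimal realizations of $G$ and $H$, with states $x_i\in\mathbb R^{n_i}$. Throughout, $D_1$ and $D_2$ are symmetric and $D_1D_2=0$. The interconnection $u_1=y_2$, $u_2=y_1$ then gives

$$u_1=C_2x_2+D_2C_1x_1,\qquad u_2=C_1x_1+D_1C_2x_2 .$$

We write the closed loop as $\dot x=Ax$, with $x=(x_1,x_2)$. It is *internally stable* if $A$ is Hurwitz. Its *decay rate* is $-\max\{\operatorname{Re}\lambda:\lambda\in\operatorname{spec}A\}$.

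**Definition 3.** A function $V=x^TPx$ with $P>0$ *certifies the rate* $\alpha\ge0$ if $A^TP+PA\le-2\alpha P$. It is then a *quadratic Lyapunov function*, and it is *strict* if $A^TP+PA<0$. Its *coupling rank* is the rank of the off-diagonal block $P_{12}\in\mathbb R^{n_1\times n_2}$.

The coupling rank is the least $r$ for which

$$V=V_1(x_1)+V_2(x_2)+\sum_{i=1}^r(f_i^Tx_1)(g_i^Tx_2).$$

It does not depend on the choice of minimal realizations. If the coupling rank is unrestricted, every rate below the decay rate can be certified.

**Lemma 1** (Xiong et al., 2010). *If $(A_i,B_i,C_i,D_i)$ is a minimal realization of an NI system, then $\det A_i\neq0$ and $D_i=D_i^T$. Moreover, there is a matrix $P_i>0$ such that*

$$R_i:=-(A_iP_i^{-1}+P_i^{-1}A_i^T)\ge0,\qquad B_i=-A_iP_i^{-1}C_i^T .$$

The function of Ghallab et al. (2016) is $V_0=x^TQx$, where

$$Q=\begin{bmatrix}P_1-C_1^TD_2C_1&-C_1^TC_2\\-C_2^TC_1&P_2-C_2^TD_1C_2\end{bmatrix}.$$

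The next lemma restates their computation of $\dot V_0$, together with a standard frequency-domain identity.

**Lemma 2.** *Let $G$ and $H$ be NI, with $H$ stable. Then*

$$A^TQ+QA=-Q\operatorname{diag}(R_1,R_2)\,Q\le0. \tag{3}$$

*If $j\omega\xi=A_2\xi+B_2u$ with $\omega$ real, and $e=P_2\xi-C_2^Tu$, then*

$$e^*R_2e=\omega\,u^*\Delta_H(\omega)u. \tag{4}$$

**Proof.** The blocks of $Qx$ are $e_i=P_ix_i-C_i^Tu_i$, and Lemma 1 gives $\dot x_i=A_iP_i^{-1}e_i$. This proves (3). Likewise $A_2P_2^{-1}e=j\omega\xi$, so

$$e^*R_2e=-2\operatorname{Re}(j\omega\,e^*\xi)=2\operatorname{Re}(j\omega\,u^*C_2\xi).$$

Since $C_2\xi=(H(j\omega)-D_2)u$ and $D_2$ is symmetric, (4) follows. □

If all poles of $G$ are imaginary, then $\operatorname{tr}(P_1R_1)=-2\operatorname{tr}A_1=0$. Hence $R_1=0$, and $V_0$ is not strict.

Both lower bounds rest on the following lemma. It gives a function of $A$ that sends a hyperplane of plant states to pure controller states. Put $\mathcal X_1=\{(x_1,0)\}$ and $\mathcal X_2=\{(0,x_2)\}$.

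**Lemma 3.** *Let $G=b/a$ and $H=d/c$ be scalar, strictly proper and in lowest terms, with $a$ and $c$ monic of degree $n$. Suppose that $b,c$ are coprime, that $a,d$ are coprime, and that $A$ is invertible. Then*

$$K=a(A)\,\big(A\,d(A)\big)^{-1}$$

*is well defined and invertible. There is a subspace $\mathcal S\subset\mathcal X_1$ of dimension $n-1$ such that $K\mathcal S\subset\mathcal X_2$.*

**Proof.** The characteristic polynomial of $A$ is $\chi=ac-bd$. It is coprime to both $a$ and $d$, so $a(A)$ and $d(A)$ are invertible.

Let $p_i(s)=C_i\operatorname{adj}(sI-A_i)x_i$. By observability, $x_i\mapsto p_i$ is a bijection onto the real polynomials of degree less than $n$. Solving the loop equations from the initial state $x$ gives

$$[\,C_1\ \ 0\,](sI-A)^{-1}x=\frac{Jx}{\chi},\qquad Jx:=cp_1+bp_2 .$$

If $Jx=0$, then $c$ divides $p_2$, so $p_2=p_1=0$. Hence $J$ is a bijection onto the polynomials of degree less than $2n$. The identity $(sI-A)^{-1}A=s(sI-A)^{-1}-I$ shows that $J(Ax)\equiv s\,Jx \pmod\chi$.

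Define

$$\mathcal S=J^{-1}\{\,s\,c\,v:\ \deg v\le n-2\,\}\subset\mathcal X_1 .$$

If $Jx=scv$, then $a\,Jx\equiv(sd)(bv)\pmod\chi$. Therefore $Kx=J^{-1}(bv)$, which lies in $\mathcal X_2$. □

## 3. Main results

We first give the upper bound, then show that it is attained, and finally turn to decay rates.

**Theorem 1.** *Let $G$ be an $m\times m$ NI system, and let $H$ be a stable NI system with $\nu=\nu(H)<\infty$. Suppose that $G(\infty)H(\infty)=0$ and that the positive feedback interconnection is internally stable. Then it has a strict quadratic Lyapunov function of coupling rank at most $m+\nu$. Its matrix can be taken arbitrarily close to $Q$.*

**Proof.** We perturb both factors of the cross term $C_1^TC_2$. A suitable direction is found by a separation argument, as in Barker et al. (1978). Step 3 follows an idea in Rantzer (1996).

*Step 1: the admissible directions.* Let $\mathcal W\subset\mathbb R^{n_2}$ be spanned by the columns of $A_2^{-1}B_2$ and by the real and imaginary parts of the vectors

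$$(j\omega I-A_2)^{-1}B_2u,\qquad \omega\ne0,\quad u\in\ker\Delta_H(\omega).$$

The frequencies $\pm\omega$ give conjugate vectors, so $\dim\mathcal W\le m+\nu$.

If $C_2^Tu=0$, then $B_2u=0$, and so $u^*\Delta_H(\omega)u=0$ for all $\omega$. As $\Delta_H(\omega)$ is semidefinite and $\nu<\infty$, this forces $u=0$. Thus $C_2A_2^{-1}B_2=-C_2P_2^{-1}C_2^T$ is invertible, and $C_2$ maps $\mathcal W$ onto $\mathbb R^m$. The orthogonal projector $F$ onto $\mathcal W\cap\ker C_2$ therefore has rank at most $\nu$.

Let $\mathcal T$ be the linear space of symmetric matrices $T$ with arbitrary diagonal blocks and with

$$T_{12}=LC_2+C_1^TM+L'F \tag{5}$$

for some matrices $L,M,L'$. Note that $Q\in\mathcal T$. We claim that $A^TT+TA<0$ for some $T\in\mathcal T$.

*Step 2: separation.* Suppose the claim is false. Then the subspace $\{A^TT+TA:T\in\mathcal T\}$ misses the open cone of negative definite matrices. It is therefore orthogonal, in the trace inner product, to some nonzero $Z\ge0$. Write

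$$Z=XX^T,\qquad X=\begin{bmatrix}X_1\\X_2\end{bmatrix},\qquad AX=\begin{bmatrix}Y_1\\Y_2\end{bmatrix},\qquad N=Y_1X_2^T+X_1Y_2^T .$$

The matrix $AZ+ZA^T$ is orthogonal to $\mathcal T$. Hence its diagonal blocks vanish, and its off-diagonal block $N$ satisfies

$$C_1N=0,\qquad C_2N^T=0,\qquad FN^T=0. \tag{6}$$

Put $U=C_1X_1+D_1C_2X_2$, so that $Y_2=A_2X_2+B_2U$. Taking $T=Q$ and using (3) gives

$$R_2(P_2X_2-C_2^TU)=0.$$

Suppose that $Y_2w=j\omega X_2w$ for a complex vector $w$ and a real $\omega$. Then $X_2w=(j\omega I-A_2)^{-1}B_2Uw$. If $\omega\ne0$, then (4) also gives $\Delta_H(\omega)Uw=0$. So any such $w$ has two properties:

- **(a)** $X_2w\in\mathcal W+j\mathcal W$;
- **(b)** $X_2w=0$ if $\omega\ne0$ and $\Delta_H(\omega)$ is nonsingular.

*Step 3: a skew-symmetric factor.* Let $X_2^+$ be the pseudoinverse of $X_2$, and let $\Pi=X_2^+X_2=X_2^T(X_2^+)^T$. The second diagonal block of $AZ+ZA^T$ vanishes, so $Y_2X_2^T=-X_2Y_2^T$. This matrix is skew-symmetric, and its range lies in the range of $X_2$. Consequently,

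$$S=X_2^+(Y_2X_2^T)(X_2^+)^T$$

satisfies $S=-S^T=\Pi S\Pi$ and $X_2S=Y_2\Pi$. Since $X_2(I-\Pi)=0$, we obtain

$$Y_2=X_2S+\Gamma,\qquad \Gamma=Y_2(I-\Pi)=B_2C_1X_1(I-\Pi).$$

*Step 4: $\Gamma=0$.* The first equation in (6) gives

$$0=N^TC_1^TB_2^T=X_2(Y_1^T+SX_1^T)C_1^TB_2^T+\Gamma\Gamma^T .$$

Hence the range of $\Gamma$ lies in the range of $X_2$. Given $w\in\ker\Pi$, choose $w'$ with $\Pi w'=w'$ and $\Gamma w=X_2w'$.

Since $\nu<\infty$, there is an $\omega\neq0$ for which both $\Delta_H(\omega)$ and $j\omega I-S$ are nonsingular. Let $v=(j\omega I-S)^{-1}w'$. Then $\Pi v=v$, and

$$Y_2(w+v)=X_2(w'+Sv)=j\omega X_2v=j\omega X_2(w+v).$$

By (b), $X_2v=0$. Hence $v=0$, so $w'=0$ and $\Gamma w=0$. Since also $\Gamma\Pi=0$, we conclude that $\Gamma=0$.

*Step 5: the contradiction.* Now $Y_2=X_2S$. The matrix $S$ has a basis of eigenvectors with imaginary eigenvalues, so (a) shows that the range of $X_2$ lies in $\mathcal W$. The columns of $N^T=X_2(Y_1^T+SX_1^T)$ therefore lie in $\mathcal W$. By (6), they are annihilated by both $C_2$ and $F$, so $N=0$.

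Thus $AZ+ZA^T=0$. Since $A$ is Hurwitz, $Z=0$. This contradiction proves the claim.

*Step 6: correcting the rank.* Take $T$ as in the claim, with $L,M,L'$ as in (5). For $t>0$, put

$$P=Q+tT-t^2\begin{bmatrix}0&LM\\(LM)^T&0\end{bmatrix}.$$

By (3), $A^TP+PA\le t(A^TT+TA)+O(t^2)$, which is negative definite for small $t$. Since $A$ is Hurwitz, this implies $P>0$. Finally,

$$P_{12}=-(C_1^T-tL)(C_2-tM)+tL'F$$

has rank at most $m+\nu$. □

**Corollary 1.** *Let $G$ be NI and $H$ be SNI, both $m\times m$. Suppose that $G(\infty)H(\infty)=0$, $H(\infty)\ge0$ and (1) holds. Then the loop has a strict quadratic Lyapunov function of coupling rank at most $m$.*

**Proof.** These hypotheses give internal stability (Ghallab et al., 2016, Theorem 1; see also Lanzon and Chen, 2017). Apply Theorem 1 with $\nu=0$. □

For the lower bounds, we use the undamped plants

$$G(s)=\sum_{k=1}^{\ell}\frac{g_k}{s^2+\omega_k^2}=\frac{b(s)}{a(s)},\qquad g_k>0,\quad 0<\omega_1<\dots<\omega_\ell. \tag{7}$$

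Here $a=\prod_k(s^2+\omega_k^2)$, and the order is $n=2\ell$. These plants are NI. The function $G(j\omega)$ changes sign between consecutive poles. Hence the $n-2$ zeros of $b$ are distinct, nonzero and imaginary.

The controller in the next theorem is a scaled copy of the structure with a dashpot at its port.

**Theorem 2.** *Let $G$ be any plant of the form (7), let $0<\gamma<G(0)^{-2}$, and put*

$$H(s)=\frac{\gamma\,G(s)}{1+sG(s)} .$$

*For every $m\ge1$, the controller $HI_m$ is stable and NI, with $\nu=m(n-2)$. Its interconnection with $GI_m$ satisfies (1) and is internally stable. The least coupling rank of a strict quadratic Lyapunov function for this loop is exactly*

$$m+\nu=m(n-1).$$

**Proof.** First let $m=1$. We have $H=\gamma b/c$ with $c=a+sb$, and $b,c$ are coprime. The polynomials $a$ and $c$ are also coprime, so every zero of $c$ satisfies $sG(s)=-1$. Away from the poles, $\operatorname{Re}\,sG(s)\ge0$ whenever $\operatorname{Re}s\ge0$. Hence $H$ is stable. Since $a(j\omega)$ and $b(j\omega)$ are real,

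$$\Delta_H(\omega)=\frac{2\gamma\,\omega\,b(j\omega)^2}{|c(j\omega)|^2}.$$

Thus $H$ is NI and $\nu(H)=n-2$. Also, $G(0)H(0)=\gamma G(0)^2<1$.

By Lemma 1, $C_1P_1^{-1}C_1^T=G(0)$ and $C_2P_2^{-1}C_2^T=H(0)$. The Cauchy–Schwarz inequality then gives $Q>0$. By (3), $A$ has no eigenvalue in $\operatorname{Re}s>0$.

The characteristic polynomial is $\chi=a^2+sab-\gamma b^2$, and $\chi(0)>0$. Suppose that $\chi(j\omega)=0$ with $\omega\ne0$. The imaginary part gives $a(j\omega)b(j\omega)=0$, and the real part then forces both factors to vanish. This contradicts coprimeness, so $A$ is Hurwitz.

Now let $x^TPx$ be a strict Lyapunov function, and consider

$$\mathcal C=\{E:\ E^TP+PE<0\}.$$

As in Cohen and Lewkowicz (1997), this set is closed under sums, positive multiples and inversion. For inversion, note that each $E\in\mathcal C$ is nonsingular, and multiply the inequality by $E^{-T}$ on the left and $E^{-1}$ on the right.

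Lemma 3 applies with $d=\gamma b$. By (7), its matrix $K$ satisfies

$$K^{-1}=\gamma\sum_{k=1}^{\ell}g_k\big(A+\omega_k^2A^{-1}\big)^{-1}.$$

Since $A\in\mathcal C$, it follows that $K\in\mathcal C$. For a nonzero $x=(x_1,0)\in\mathcal S$, we have $Kx=(0,x_2)$ for some $x_2$, and so

$$x_1^TP_{12}x_2=x^TPKx<0 .$$

Thus $P_{12}^Tx_1\ne0$. Hence $\operatorname{rank}P_{12}\ge\dim\mathcal S=n-1$.

For general $m$, the loop is a direct sum of $m$ copies, so $\nu=m(n-2)$. The same rational function of the closed-loop matrix maps the direct sum of $m$ copies of $\mathcal S$ into $\mathcal X_2$. The argument above, which assumes no structure on $P$, gives $\operatorname{rank}P_{12}\ge m(n-1)$. Theorem 1 shows that this rank is attained. □

Taking $\ell=1$ gives $\nu=0$, so the bound $m$ in Corollary 1 is sharp as well. A shift of the frequency variable turns Theorem 2 into an exact statement about rates in SNI loops.

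**Corollary 2.** *Take $G$ and $H$ as in Theorem 2, with $m=1$ and $n\ge4$. Let $\alpha_0>0$ be the decay rate of their loop. For $\delta>0$, the systems $G(s+\delta)$ and $H(s+\delta)$ are SNI and satisfy (1), and their loop has decay rate $\alpha_0+\delta$. For this shifted loop, the following hold.*

1. *For each $1\le r\le n-2$, the best rate certified by a quadratic Lyapunov function of coupling rank at most $r$ is exactly $\delta$.*
2. *Let $\zeta\in\mathbb R^k$ be the state of a linear filter driven by the loop. Suppose that a positive definite quadratic form $W=W_1(x_1,\zeta)+W_2(x_2,\zeta)$ satisfies $\dot W\le-2\alpha W$ with $\alpha>\delta$. Then $k\ge n-1$.*

**Proof.** Each term of $G(s+\delta)$ is SNI. The function $\operatorname{Im}H$ is harmonic in the first quadrant, is nonpositive on its boundary, vanishes at infinity, and is not identically zero. It is therefore negative inside the quadrant, so $H(s+\delta)$ is SNI. Also, $G(\delta)H(\delta)\le\gamma G(0)^2<1$.

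The shifted closed-loop matrix is $A-\delta I$. The matrix $Q$ of the unshifted loop certifies the rate $\delta$ and has coupling rank one. Any $P$ that certifies a larger rate is strict for $A$, so its coupling rank is at least $n-1$. This proves the first statement.

For the second, put $V(x)=\min_\zeta W(x,\zeta)$. This is a positive definite quadratic form, and the Schur complement formula shows that its coupling rank is at most $k$. At the minimizing $\zeta$ we have $\partial_\zeta W=0$, so $\dot V=\dot W\le-2\alpha V$. The first statement now gives $k\ge n-1$. □

The last theorem keeps the plant undamped and uses a standard positive position feedback controller. It also allows nonquadratic Lyapunov functions, of the form

$$V(x_1,x_2)=\Psi\big(\theta_0(x_1),\,\theta(x_1),\,x_2\big). \tag{8}$$

Here $\Psi$ is arbitrary, $\theta_0$ is any even map, and $\theta:\mathbb R^n\to\mathbb R^r$ is continuous. Thus $V$ may use the whole controller state, any number of plant energies, and $r$ further functions of the plant state. A quadratic function of coupling rank $r$ has this form, with $\theta_0=x_1^TP_{11}x_1$ and $\theta$ linear.

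**Theorem 3.** *Let $G$ have the form (7) with integer frequencies $\omega_k$, and let*

$$H_\varepsilon(s)=\sum_{k=1}^{\ell}\frac{\varepsilon^2}{s^2+2\varepsilon s+\omega_k^2}.$$

*There are constants $\varepsilon_0,\kappa,C>0$, depending only on $G$, such that the following hold for $0<\varepsilon<\varepsilon_0$.*

1. *$H_\varepsilon$ is SNI, condition (1) holds, and the decay rate of the loop is at least $\kappa\varepsilon$.*
2. *Let $V$ have the form (8) with $r\le n-2$. Suppose that $\Omega=\{V\le1\}$ is compact and convex, with the origin in its interior. If $\alpha\ge0$ and $e^{At}\Omega\subset e^{-\alpha t}\Omega$ for all $t\ge0$, then $\alpha\le C\varepsilon^2$.*

**Proof.** Throughout, $\varepsilon$ is small, and $C$ denotes constants that depend only on $G$.

*Step 1: the decay rate.* Write $H_\varepsilon=\varepsilon^2d_\varepsilon/c_\varepsilon$, where $c_\varepsilon=\prod_k(s^2+2\varepsilon s+\omega_k^2)$. This fraction is in lowest terms, and $c_0=a$. Each term of $H_\varepsilon$ is SNI, and $H_\varepsilon(0)=O(\varepsilon^2)$, so (1) holds.

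The characteristic polynomial of the loop is $\chi_\varepsilon=ac_\varepsilon-\varepsilon^2bd_\varepsilon$. We have

$$d_0(j\omega_k)=\frac{a'(j\omega_k)}{2j\omega_k}\neq0,\qquad b(j\omega_k)=g_k\,d_0(j\omega_k).$$

Therefore, locally uniformly in $z$ as $\varepsilon\to0$,

$$\frac{\chi_\varepsilon(j\omega_k+\varepsilon z)}{\varepsilon^2a'(j\omega_k)^2}\longrightarrow z^2+z+\frac{g_k}{4\omega_k^2}.$$

Both roots of the limit have negative real part. By Rouché's theorem and conjugation, these limits account for all $2n$ roots of $\chi_\varepsilon$. This proves the first statement.

*Step 2: a uniform functional calculus.* Let $\|\cdot\|$ be the norm with unit ball $\Omega\cap(-\Omega)$. In the induced norm, $\|e^{At}\|\le e^{-\alpha t}\le1$. This norm may be arbitrarily ill-conditioned, so the constants below must not depend on it.

Let $\mathcal D$ be a union of closed discs centred at the points $\pm j\omega_k$, with a common radius less than $1/2$, on which $sd_0(s)$ does not vanish. We claim that

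$$\|f(A)\|\le C\max_{\mathcal D}|f| \tag{9}$$

for every $f$ that is holomorphic near $\mathcal D$ and satisfies $f(\bar s)=\overline{f(s)}$.

The matrix $\Theta=(I-A)^{-1}=\int_0^\infty e^{-t}e^{At}\,dt$ has norm at most one. Its eigenvalues are bounded and bounded away from zero, uniformly in $\varepsilon$. By the Cayley–Hamilton theorem, $\Theta^{-1}$ is a polynomial in $\Theta$ with bounded coefficients. Hence $\|A\|\le C$.

Next,

$$(sI-A)^{-1}=\frac{q(s,A)}{\chi_\varepsilon(s)},\qquad q(s,\lambda)=\frac{\chi_\varepsilon(s)-\chi_\varepsilon(\lambda)}{s-\lambda}.$$

Since $\chi_\varepsilon\to a^2$, the spectrum of $A$ lies inside $\mathcal D$, and $|\chi_\varepsilon|$ is bounded below on $\partial\mathcal D$. Cauchy's formula therefore gives $f(A)=\sum_{i<2n}f_iA^i$, with real coefficients satisfying $|f_i|\le C\max_{\mathcal D}|f|$. This proves (9).

*Step 3: $a(A)$ is small.* Put $\Lambda=e^{2\pi A}-I$ and $\beta=\|a(A)\|$. The $\omega_k$ are integers, so $(e^{2\pi s}-1)/a(s)$ and its reciprocal are holomorphic near $\mathcal D$. By (9),

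$$\beta\le C\|\Lambda\|,\qquad \|\Lambda^2\|\le C\|a(A)^2\|.$$

From $\chi_\varepsilon(A)=0$ we obtain

$$a(A)^2=a(A)\,(a-c_\varepsilon)(A)+\varepsilon^2(bd_\varepsilon)(A).$$

Since $a-c_\varepsilon=O(\varepsilon)$ on $\mathcal D$, this gives $\|a(A)^2\|\le C(\varepsilon\beta+\varepsilon^2)$.

For $t\geq 0$, the matrix $e^{t\Lambda}=e^{-t}\exp(te^{2\pi A})$ has norm at most one. Taylor's formula then gives $\|\Lambda\|\le2/t+t\|\Lambda^2\|/2$ for all $t>0$. Optimizing over $t$ yields $\|\Lambda\|^2\le4\|\Lambda^2\|$, which is the inequality of Kallman and Rota (1970).

Together, these estimates give $\beta^2\le C(\varepsilon\beta+\varepsilon^2)$. Hence

$$\|a(A)\|\le C\varepsilon. \tag{10}$$

*Step 4: comparison with the flow over one period.* Lemma 3 applies, because $b$ has only imaginary zeros, $c_\varepsilon$ and $A$ are Hurwitz, and $d_\varepsilon(\pm j\omega_k)\ne0$. After rescaling, it shows that

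$$K=a(A)\big(A\,d_\varepsilon(A)\big)^{-1}$$

maps an $(n-1)$-dimensional subspace $\mathcal S\subset\mathcal X_1$ into $\mathcal X_2$.

The function $sd_0/a=\sum_ks/(s^2+\omega_k^2)$ has residue $1/2$ at each point $\pm j\omega_k$. So at these points, $\pi a/(sd_0)$ and $e^{2\pi s}-1$ both vanish and both have derivative $2\pi$. It follows that

$$1+\frac{\pi a}{sd_\varepsilon}=e^{2\pi s}+a^2h+ah_\varepsilon,\qquad h_\varepsilon=\frac{\pi}{sd_\varepsilon}-\frac{\pi}{sd_0}.$$

Here $h$ is holomorphic near $\mathcal D$ and independent of $\varepsilon$, and $h_\varepsilon=O(\varepsilon)$ on $\mathcal D$. By (9) and (10),

$$\|I+\pi K\|\le e^{-2\pi\alpha}+C\varepsilon^2. \tag{11}$$

*Step 5: an antipodal pair.* We use the Borsuk–Ulam theorem as in the theory of nonlinear widths (DeVore et al., 1989). The unit sphere of $\mathcal S$ has dimension $n-2\ge r$. Hence there is a point $x=(x_1,0)\in\mathcal S$ with $\|x\|=1$ and $\theta(x_1)=\theta(-x_1)$. By (8),

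$$V(x_1,\cdot)=V(-x_1,\cdot). \tag{12}$$

Since $Kx\in\mathcal X_2$, we have $(I+\pi K)x=(x_1,x_2)$ for some $x_2$. Suppose that $\|(x_1,x_2)\|<1$. Then $\pm(x_1,x_2)\in\Omega$, and (12) gives $\pm(x_1,-x_2)\in\Omega$. Thus $\|(x_1,-x_2)\|\le1$. The midpoint $x$ of $(x_1,x_2)$ and $(x_1,-x_2)$ then has norm less than one, which is a contradiction.

Therefore $\|I+\pi K\|\ge1$. By (11), $e^{-2\pi\alpha}\ge1-C\varepsilon^2$, and the second statement follows. □

We do not claim that the exponent $2$ in Theorem 3 is optimal. The case of nonconvex sublevel sets remains open.
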